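\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\title{The Exact $ABC$ Problem on Rational Matrices and Superrigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $ABC$ and $aBc$ problems of Klauck and Lim. Three players must tell whether a product $ABC$ of rotations of $\R^n$ is $I$ or $-I$, respectively whether $a^TBc$ is $1$ or $-1$. These promises have measure zero, and the polynomial lower bounds known for randomized protocols either assume Borel measurability or relax the promise. They do not apply to a finite set of inputs that satisfy the promise exactly.

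Our results are as follows, for even $n$.
\begin{enumerate}
\item Exactness can help a great deal. On a certain dense subgroup of $SO_n$ the $ABC$ problem has a deterministic protocol with two bits.
\item On rational matrices it does not help. For $n\geq 18$, every $k$-bit protocol for $ABC$ on $SO_n(\Q)$, counting the output bit, yields a Borel protocol for all real inputs. The pattern of communication is the same, and the error grows by at most $2^{k+2-n/8}$.
\item For large $n$ there is a finite set of rational inputs on which $ABC$ and $aBc$, with the exact promise, have randomized complexity $\Theta(\sqrt n)$ in the one-way model and in the model where Bob and Charlie talk freely before Alice decides. With unrestricted interaction they need $\Omega(n^{1/3})$ bits. We obtain no explicit bound on the size of this set.
\end{enumerate}
The proof combines a regularity argument with Margulis superrigidity and the congruence subgroup property.
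\end{abstract}

\section{Introduction}

Telling $I$ from $-I$ is one of the simplest tasks on which quantum communication beats classical communication. In the $ABC$ problem \cite{KL2}, Alice, Bob and Charlie hold $A,B,C\in SO_n$, with $n$ even, and are promised that $ABC=\pm I$. In the $aBc$ problem \cite{KL1}, Alice and Charlie hold unit vectors, and the promise is $a^TBc=\pm1$. In both cases the players must find the sign. Both problems have error-free quantum protocols with $O(\log n)$ qubits, and for $ABC$ only one of the qubits needs to be clean.

Klauck and Lim \cite{KL1} gave a classical one-way protocol with $O(\sqrt n)$ bits. They proved an $\Omega(n^{1/3})$ bound for $aBc$ in the model $C\leftrightarrow B\to A$, where Bob and Charlie talk and then Alice decides. The mixing theorems of Ellis, Kindler, Lifshitz and Minzer \cite{EKLM} imply $\Omega(\sqrt n)$ for both problems in this model, and $\Omega(n^{1/3})$ with unrestricted interaction. Wang \cite{Wang}, improving on Klartag and Regev \cite{KR}, recently proved $\Omega(\sqrt n)$ for the vector-in-subspace problem, which is a special case of $aBc$.

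All these bounds are proved by integration and concern Borel protocols on real inputs. To reach inputs that can be written down, Klauck and Lim relax the promise to an approximate one, and the two-player variant of $ABC$ in \cite{AGL} has such slack built in. This changes the problem. The quantum protocol is no longer exact, and the classical players can no longer use an exact identity between their inputs. We ask whether the relaxation is needed.

There is reason to suspect that it is. Klauck and Lim observe that the determinant solves $ABC$ in odd dimension. In even dimension there are discontinuous substitutes for the determinant, and Theorem \ref{easy} uses one to solve $ABC$ with two bits on a dense subgroup of $SO_n$. So the lower bounds do not pass to dense sets of inputs in general. Rounding the matrices destroys the promise, and by Jordan's theorem there are no arbitrarily fine finite subgroups to round to.

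Our main result, Theorem \ref{transfer}, is that on $SO_n(\Q)$ the $ABC$ problem has no such shortcut. Whatever use a protocol makes of numerators and denominators, there is a Borel protocol for real matrices that communicates in the same way and has almost the same error. It follows that the $O(\sqrt n)$ protocol of \cite{KL1} is optimal in the model $C\leftrightarrow B\to A$ already on a finite set of exact rational inputs (Theorem \ref{lower}). We also get a finite promise problem with an exact one-way protocol that uses one clean qubit and $O(\log n)$ communication, while classical protocols need $\Omega(n^{1/3})$ bits. Here $n$ is the dimension, and we do not control the length of the inputs. For other finite problems, and without the restriction to one clean qubit, exponential separations for exact quantum protocols are known, see \cite{Ye}.

The idea is as follows. Alice and Bob receive independent rational matrices whose denominators involve many random primes, and Charlie receives the inverse of the product. We view Charlie's behaviour as a colouring of a table whose rows and columns are the inputs of Alice and Bob. Only the large singular values of this table matter. Some prime $p$ has little influence on them, and we deduce that $\Spin_n(\Z[1/p])$ acts, up to a central ambiguity, on the corresponding singular vectors. By theorems of Margulis and Kneser, the action is composed of an action of the real rotation group and an action through reduction modulo integers. The second kind can detect $-I$ only in exponentially large dimension, so a cheap protocol cannot use it. The first kind lets the players run the protocol on real inputs.

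Several ingredients are borrowed. We use energy increments and spectral truncation as in the theory of graph limits \cite{LS,Sz}, reconstruction from random samples as done by Gromov and Vershik \cite{Gro}, an argument of Iwasawa on compact normal subgroups \cite{Iw}, and the multiplicity bound of Sarnak--Xue and Gowers \cite{SX,Gow}.

\section{Preliminaries}

\subsection{Protocols and Formats}

We work in the three-player number-in-hand model. The next definition lets us treat all patterns of communication together.

\begin{defn}[Format]
A format of size $k$ consists of finite sets $\Sigma_A,\Sigma_B,\Sigma_C$ of behaviours and a partition of $\Sigma_A\times\Sigma_B\times\Sigma_C$ into at most $2^k$ product sets, called boxes, each labelled $1$ or $-1$. A deterministic protocol in this format maps each player's input to a behaviour of that player. Its output is the label of the resulting box.
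\end{defn}

For a protocol tree, a behaviour lists the bits that a player would send in every situation, and the boxes are the leaves. A protocol with $k$ bits, counting the output bit, thus has a format of size $k$. Being simultaneous, one-way, or of type $C\leftrightarrow B\to A$ is a property of the format. Each of these models, like the unrestricted blackboard model, has finitely many formats for a given number of bits.

Randomized protocols have a public coin. A protocol on real inputs is \emph{Borel} if the behaviours are Borel functions of the input and the coin. On countable sets of inputs we allow arbitrary functions.

\subsection{Product Mixing}

We write $\sigma$ for the Haar probability measure on $SO_n=SO_n(\R)$.

\begin{fact}[{\cite[Theorems 1.2 and 2.3]{EKLM}}]\label{mix}
There is a constant $c_0>0$ such that the following holds for large $n$. Let $B,C$ be independent and uniform in Borel sets $L_2,L_3\subseteq SO_n$.
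\begin{enumerate}
\item If $L_2,L_3$ and a Borel set $L_1$ have measure at least $e^{-c_0n^{1/3}}$, then $\Pr[BC\in L_1]/\sigma(L_1)\in[0.99,1.01]$.
\item If $L_2,L_3$ have measure at least $e^{-c_0\sqrt n}$, then the law of $BC$ is within total variation distance $0.01$ of $\sigma$.
\end{enumerate}
\end{fact}

\subsection{Spin Groups}

Let $n\geq18$ be even. The letter $\ell$ denotes any prime, while $p$ and $q$ always denote primes congruent to $1$ modulo $4$.

Let $G$ be the spin group of $x_1^2+\dots+x_n^2$ over $\Q$, and let $\pi:G\to SO_n$ be the covering map, with kernel $\{1,z_0\}$. The group $\Spin(n)=G(\R)$ is compact, connected, simply connected and perfect. Put
\[\Gamma=G(\Q),\qquad G_\ell=G(\Q_\ell),\qquad K_\ell=\{g\in G_\ell:\pi(g)\in SO_n(\Z_\ell)\}.\]
Let $\bG$ be the group of finite adelic points, that is, of sequences $x=(x_\ell)$ with $x_\ell\in G_\ell$ for all $\ell$ and $x_\ell\in K_\ell$ for almost all $\ell$. It contains each $G_\ell$ as a factor, $\Gamma$ diagonally, and the compact open subgroup $\bK=\prod_\ell K_\ell$. We also put
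\[\Gamma_0=\Gamma\cap\bK,\qquad \Gamma_p=\Gamma\cap G_p\bK,\qquad K^p=\prod_{\ell\neq p}K_\ell.\]
Thus $\Gamma_p$ consists of the $\gamma\in\Gamma$ for which $\pi(\gamma)$ has entries in $\Z[1/p]$.

\begin{fact}[Compactness and strong approximation, {\cite[Chapters 5 and 7]{PlR}}]\label{approx}
$\Gamma$ is discrete and cocompact in $\bG$. For every $q$ the set $\Gamma G_q$ is dense in $\bG$.
\end{fact}

In particular $\Gamma\backslash\bG$ has an invariant probability measure, which we call uniform. Let $\Spin_{m,m}$ denote the spin group of the split form $x_1y_1+\dots+x_my_m$, which is the simply connected Chevalley group of type $D_m$.

\begin{fact}[\cite{St,IM}]\label{chev}
Let $m\geq4$. Each of $\Spin_{m,m}(\Q_\ell)$ and $\Spin_{m,m}(\Z_\ell)$ is generated by its root subgroups. These are conjugate to one another, and isomorphic to $(\Q_\ell,+)$ and $(\Z_\ell,+)$ respectively. There is a homomorphism $SL_m(\Z_\ell)\to\Spin_{m,m}(\Z_\ell)$ that maps elementary subgroups onto root subgroups. Finally, $\Spin_{m,m}(\Z_\ell)$ is a maximal subgroup of $\Spin_{m,m}(\Q_\ell)$.
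\end{fact}

Since $-1$ is a square in $\Z_q$, Fact \ref{chev} applies to $K_q\leq G_q$, with $m=n/2$.

\subsection{Superrigidity}

\begin{fact}\label{rigid}
Embed $\Gamma_p$ diagonally in $\Spin(n)\times K^p$. Every homomorphism from $\Gamma_p$ to a compact Lie group extends to a continuous homomorphism on $\Spin(n)\times K^p$.
\end{fact}

This combines two theorems, both of which apply because $G$ is simply connected and has rank $n/2\geq 2$ over $\Q_p$. By Margulis \cite[Chapter VIII, Theorem B]{Mar}, the homomorphism is the product of an algebraic one and a commuting one with finite image. By the congruence subgroup property and strong approximation, the profinite completion of $\Gamma_p$ is $K^p$. The congruence subgroup property for spin groups is due to Kneser \cite{Kne}; see \cite[Theorems 2 and 3, and Sections 3.5 and 5.1]{PR} for the triviality of the congruence kernel in our case. Bekka \cite{Bek} makes the same deduction for arithmetic lattices in real groups.

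\subsection{Small Representations}

\begin{lem}\label{small}
\begin{enumerate}
\item For $m\geq4$, every nontrivial finite-dimensional unitary representation of $\Spin_{m,m}(\Z_\ell)$, continuous or not, has dimension at least $\ell^{m-2}$.
\item There are a subgroup $\Lambda\leq\Gamma_0$ and an element $z\in[\Lambda,\Lambda]$ with $\pi(z)=-I$ such that, for every $p$, every continuous unitary representation of $K^p$ of dimension less than $2^{n/2-6}$ is trivial on $\Lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
1. By Fact \ref{chev} every root subgroup acts nontrivially. Restrict the representation to the subgroup $\Z_\ell^{m-1}$ of $SL_m(\Z_\ell)$ generated by the elementary matrices of the first row. It splits into characters, which are permuted by $SL_{m-1}(\Z_\ell)$. One of them, $\psi(w)=\prod_j\psi_j(w_j)$, has $\psi_1\neq1$. Hence $\psi(w)\prod_{j\geq2}\psi_1(t_jw_j)$ occurs for all $t_2,\dots,t_{m-1}\in\Z_\ell$. The ideal $\{t:\psi_1(t\Z_\ell)=1\}$ is proper, so at least $\ell^{m-2}$ of these characters are distinct.

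2. Let $W$ be the group of signed permutation matrices with an even permutation and an even number of minus signs. It is perfect, contains $-I$, and is normally generated by a 3-cycle. Its elements are products of an even number of reflections in vectors $e_i\pm e_j$, so they have trivial spinor norm and lift to $\Gamma_0$. Let $\tau\in\Gamma_0$ lift the product of the reflections in $e_1-e_2$ and $e_2-e_3$, and let $\Lambda$ be its normal closure in $\Gamma_0$. Then $\pi([\Lambda,\Lambda])\supseteq W$, which gives $z$.

Put $2m=8\fl{(n-1)/8}\geq n-8$. For odd $\ell$ consider the sublattice $\Z_\ell^{2m}$ of $\Z_\ell^n$. For $\ell=2$ consider the vectors in $\Z_2^{2m+1}$ with coordinate sum zero, an even lattice of determinant $2m+1\equiv1\pmod 8$. In both cases the lattice is unimodular, hence an orthogonal summand of $\Z_\ell^n$. Its determinant is a square and $m$ is even, so the form $\frac12|x|^2$ on it is split \cite[Sections 92 and 93]{OM}. It contains $e_1-e_2$ and $e_2-e_3$, on which this form has value $1$. Thus $K_\ell$ contains a copy of $\Spin_{m,m}(\Z_\ell)$ that contains $\tau$.

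Since $m-2\geq n/2-6$, part 1 shows that each component $\tau_\ell$ acts trivially. By continuity so does $\tau$, and therefore so does $\Lambda$.
\end{proof}

We fix $\Lambda$ and $z$ from now on. The elements $1,z_0,z,z_0z$ lie over $\pm I$ and are central in $\Spin(n)$.

\subsection{Limits}

Many of our objects depend on an integer $N$. The symbol $\lim$ without a subscript is the limit along a fixed nonprincipal ultrafilter on the values of $N$, and ``for most $N$'' refers to this ultrafilter. Bounded sequences of numbers or matrices have limits. So do sequences of probability measures on a compact metric space, in the weak topology.

\section{The Problem}

For $S\subseteq SO_n$, the problem $ABC_S$ has inputs $A,B,C\in S$ with $ABC=\pm I$, and asks for the sign. In $aBc_S$, Bob holds $B\in S$, Alice holds the first row $a^T$ of a matrix in $S$, and Charlie holds the first column $c$ of a matrix in $S$. They are promised that $a^TBc=\pm1$. Both promises are exact.

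If Alice and Charlie discard all but their first row and column, $ABC_S$ becomes $aBc_S$. So lower bounds for the former apply to the latter.

\section{Notations}

The table lists the objects that recur in the proof.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Notation & Meaning & Section\\
\hline
$\mu_N$, $\mathcal D_N$ & a product measure on $\bG$ and the input distribution it defines & \ref{sdist}\\
$\chi(x,x')\in\Sigma$ & Charlie's behaviour, called the colour of $(x,x')$ & \ref{sdist}\\
$V$, $o$ & the set $G_p/K_p$ and its point $K_p$ & \ref{sinv}\\
$X_y$ & the slice of $\bG$ over $y\in V$, a probability space & \ref{sinv}\\
$u_y$, $u'_y$ & the leading left and right singular functions on $X_y$ & \ref{smodel}\\
$\lambda_{y,y'}$ & the limit law of $(u_y(x),u'_{y'}(x'),\chi(x,x'))$ & \ref{smodel}\\
$H$ & the symmetry group of the family $(\lambda_{y,y'})$ & \ref{sgroup}\\
\hline
\end{tabular}
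\end{center}

\section{Upper Bounds}

\subsection{All Inputs}\label{known}

We recall two protocols of Klauck and Lim. For every $S$, the problem $aBc_S$, and hence $ABC_S$, has a classical one-way protocol $C\to B\to A$ with $O(\sqrt n)$ bits and error $1/3$ \cite{KL1}.

In the quantum protocol for $ABC$ \cite{KL2}, a clean qubit in the state $|+\rangle$ travels with a totally mixed $n$-dimensional register. Charlie, Bob and Alice in turn apply their matrices to the register, controlled by the qubit. The qubit ends in the state $|+\rangle$ or $|-\rangle$ according to the sign, so there is no error.

\subsection{A Dense Subgroup}

\begin{theorem}\label{easy}
Let $n$ be even, and let $\Delta$ be the group of rotations that preserve $\Q^{n-1}\times\sqrt2\,\Q$. Then $\Delta$ is dense in $SO_n$, and $ABC_\Delta$ has a deterministic one-way protocol in which Charlie and Bob each send one bit.
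\end{theorem}
\begin{proof}
The squared length is a rational quadratic form on $L=\Q^{n-1}\times\sqrt2\,\Q$, and $\Delta$ consists of the products of an even number of reflections in vectors $v_i\in L$. Since $L$ is dense in $\R^n$, the group $\Delta$ is dense in $SO_n$.

The spinor norm maps such a product to $\prod_i|v_i|^2\in\Q^*/(\Q^*)^2$ and is a homomorphism \cite[Section 55]{OM}. Let $\vartheta:\Delta\to\Z/2$ be the parity of its $2$-adic valuation. The matrix $-I$ is the product of the reflections in $e_1,\dots,e_{n-1},\sqrt2e_n$, so $\vartheta(-I)=1$. Charlie sends $\vartheta(C)$, Bob sends $\vartheta(B)+\vartheta(C)$, and Alice adds $\vartheta(A)$.
\end{proof}

This is in the spirit of Meyer's use of a $2$-adic colouring of the rational sphere against the Kochen--Specker theorem \cite{Mey}. Note that $\Delta$ is the rational rotation group of $x_1^2+\dots+x_{n-1}^2+2x_n^2$. Any lower bound for $SO_n(\Q)$ must therefore be sensitive to one coefficient of the quadratic form. Ours uses the form in Lemma \ref{small}, where $-I$ is lifted to $\Gamma$.

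\section{Slice Sampling Theorems}

\subsection{The Input Distribution}\label{sdist}

Choose open subgroups $U_q$ with $K_q\leq U_q\leq\bK$ such that every open subgroup of $\bG$ contains $U_q$ for all large $q$. For instance, impose deeper and deeper congruence conditions at the primes $\ell<q$.

For each $q$ choose a compactly supported probability measure $\nu_q$ on $G_q$, invariant under inversion and under multiplication by $K_q$ on both sides, such that
\begin{itemize}
\item[(N1)] $\nu_q(K_q)\leq1/2$;
\item[(N2)] for every $\omega\in\bG$ and $g\sim\nu_q$, the law of $\Gamma\omega gU_q$ is within total variation distance $1/q$ of the image of the uniform measure in the finite set $\Gamma\backslash\bG/U_q$.
\end{itemize}
Such a measure exists. Start from any measure with the required invariance whose compact support contains $K_q$ and generates $G_q$. It defines a lazy Markov chain on $\Gamma\backslash\bG/U_q$, which is irreducible by Fact \ref{approx}. It also defines a symmetric irreducible walk on the infinite set $G_q/K_q$, whose return probabilities tend to $0$. So a high convolution power satisfies (N1) and (N2).

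Let $\kappa_\ell$ be the Haar probability measure on $K_\ell$. Let $\mu_N$ be the product measure on $\bG$ with factor $\frac12(\kappa_q+\nu_q)$ at every $q\leq N$ and factor $\kappa_\ell$ at all other primes. It has compact support and is invariant under left multiplication by $\bK$.

Fix a relatively compact Borel set $\mathcal F\subseteq\bG$ that meets each orbit $\Gamma x$ exactly once. Define $\fl x\in\Gamma$ by $x\in\fl x\mathcal F$. Then $\fl{\gamma x}=\gamma\fl x$ for $\gamma\in\Gamma$, and $\fl x$ takes finitely many values on any compact set.

\begin{defn}[Input distribution]
To sample from $\mathcal D_N$, draw independent $x,x'\sim\mu_N$ and a uniform sign, and put
\[A=\pm\pi(\fl x)^{-1},\qquad B=\pi(\fl{x'}),\qquad C=\pi(\fl{x'}^{-1}\fl x).\]
\end{defn}

This is a finitely supported distribution on rational triples with $ABC=\pm I$. Choosing the minus sign amounts to replacing $x$ by $zx$ in Alice's input only.

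\medskip\noindent\textbf{Standing assumption.} Until the end of the proof of Theorem \ref{transfer}, we fix a format of size $k$ and assume that for infinitely many $N$ some deterministic protocol in this format has error at most $\epsilon$ under $\mathcal D_N$. We choose the ultrafilter so that this holds for most $N$, and extend each protocol arbitrarily to all of $SO_n(\Q)$.

Write $\Sigma=\Sigma_C$, and let $\chi(x,x')\in\Sigma$ be Charlie's behaviour on $\pi(\fl{x'}^{-1}\fl x)$. This is a Borel function on $\bG\times\bG$ that depends on $N$, and
\begin{equation}\label{gammainv}
\chi(\gamma x,\gamma x')=\chi(x,x')\qquad\text{for all }\gamma\in\Gamma.
\end{equation}

\subsection{Large Primes Have Little Influence}

Let $\mu$ be either $\mu_N$, or $\mu_N$ conditioned on $x_p\in K_p$ for one fixed $p$. Fix $r$, and let $F_{ij}:\bG\times\bG\to[0,1]$ for $1\leq i,j\leq r$ be Borel functions that may depend on $N$. Draw \emph{rows} $x_1,\dots,x_r$ and \emph{columns} $x'_1,\dots,x'_r$ independently from $\mu$, and put
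\[t=\lim\E\prod_{i,j}F_{ij}(x_i,x'_j).\]
Mark some of the rows, or some of the columns, but not both. For $g$ in the support of $\nu_q$, define $t_q(g)$ like $t$, but condition the $q$-component of each marked point to lie in $gK_q$ and that of each unmarked point to lie in $K_q$.

\begin{lem}\label{slice}
$\E_{g\sim\nu_q}|t_q(g)-t|\to0$ as $q\to\infty$.
\end{lem}
\begin{proof}
Call $\xi_q(x)=x_qK_q$ the label of $x$. The labels at different primes are independent. Each takes finitely many values, and its law does not depend on $N$ once $N\geq q$. When $g\sim\nu_q$, the law of the pair of labels imposed on a row and a column is at most $4$ times the law of two independent copies of $\xi_q$, because at most one of the two points is marked.

For a finite Borel partition $\mathcal P$ of $\bG$ define the energy $\sum_{i,j}\|\E[F_{ij}\mid\mathcal P\times\mathcal P]\|_2^2\leq r^2$. Consider sequences of partitions, one for each $N$, with a bounded number of cells. Given $\delta>0$, choose such a sequence $\mathcal P$ whose limiting energy is within $\delta^2$ of the supremum. Let it have at most $L$ cells, and put $\bar F_{ij}=\E[F_{ij}\mid\mathcal P\times\mathcal P]$.

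Fix $q$. For labels $v,v'$ let
\[D_{ij}(v,v')=\sup_{Y,Y'}\Big|\E\big[(F_{ij}-\bar F_{ij})(x,x')\,1_Y(x)1_{Y'}(x')\ \big|\ \xi_q(x)=v,\ \xi_q(x')=v'\big]\Big|.\]
Refine $\mathcal P$ by $\xi_q$ and by sets that attain all these suprema up to $1/N$. The refinement $\mathcal P'$ still has a bounded number of cells. By Pythagoras and the choice of $\mathcal P$, independent labels $v,v'$ satisfy
\[\lim\E_{v,v'}D_{ij}(v,v')\leq\lim\big\|\E[F_{ij}\mid\mathcal P'\times\mathcal P']-\bar F_{ij}\big\|_1\leq\delta.\]

Now replace the $F_{ij}$ by the $\bar F_{ij}$ one at a time. When all points but $x_i,x'_j$ are fixed, the other factors form a $[0,1]$-valued function of $x_i$ times one of $x'_j$. So, given the labels $v_i,v'_j$, the replacement changes the expectation by at most $D_{ij}(v_i,v'_j)$. In total $t$ changes by at most $r^2\delta$, and $t_q(g)$ changes by at most $4r^2\delta$ on average over $g$.

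After the replacement, the product depends only on the cells of the $2r$ points. Conditioning then changes its expectation by at most the sum, over the points, of the total variation distances between the conditioned and unconditioned laws of their cells. By Pinsker's inequality this sum is on average at most $8r\sqrt{I(\mathcal P;\xi_q)/2}$, where $I$ is mutual information. Independence of the labels gives $\sum_q\lim I(\mathcal P;\xi_q)\leq\ln L$, so $\lim I(\mathcal P;\xi_q)\to0$ as $q\to\infty$. Hence $\limsup_q\E|t_q(g)-t|\leq5r^2\delta$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Invariance of Samples}\label{sinv}

Fix $p$, and let $V=G_p/K_p$ with base point $o=K_p$. For $y=gK_p$, the \emph{slice} $X_y$ is $\bG$ with the law of $gx$, where $x\sim\mu_N$ is conditioned on $x_p\in K_p$. If $y$ has positive probability, this is $\mu_N$ conditioned on $x_p\in y$. Left multiplication by $\gamma\in\Gamma_p$ maps $X_y$ to $X_{\gamma y}$ and preserves colours by (\ref{gammainv}). In the limit, the statistics of the colours are invariant under all of $G_p$.

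\begin{lem}\label{inv}
Let $y_1,\dots,y_r,y'_1,\dots,y'_r\in V$, and draw independent $x_i\sim X_{y_i}$ and $x'_j\sim X_{y'_j}$. The limit law of the table $(\chi(x_i,x'_j))_{i,j}$ does not change when all the $y_i$ and $y'_j$ are multiplied by the same element of $G_p$.
\end{lem}
\begin{proof}
Fix a table $(s_{ij})$, and for $\omega\in\bG$ let
\[\Psi(\omega)=\lim\Pr[\chi(\omega x_i,\omega x'_j)=s_{ij}\text{ for all }i,j].\]
It suffices to show that $\Psi$ is constant. It is invariant under $\Gamma$ on the left. On the right it is invariant under the open subgroup $U$ of elements of $\bK$ that fix all $y_i$ and $y'_j$.

Let $q\neq p$. Define $\Psi_q(\omega,g)$ like $\Psi(\omega)$, with the $q$-components of the $x_i$ conditioned to lie in $K_q$ and those of the $x'_j$ in $gK_q$. Define $\Psi'_q(\omega,g)$ with the two conditions exchanged. These functions are locally constant. Multiplying all points by $g^{-1}\in G_q$ affects only their $q$-components, and gives
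\begin{equation}\label{shift}
\Psi_q(\omega,g)=\Psi'_q(\omega g,g^{-1}).
\end{equation}

Write $y_i=g_io$ and $y'_j=g'_jo$. Apply Lemma \ref{slice} on $X_o$ to the indicators $F_{ij}(x,x')$ of the events $\chi(\omega g_ix,\omega g'_jx')=s_{ij}$. It shows that for each $\omega$, both $\E_g|\Psi_q(\omega,g)-\Psi(\omega)|$ and $\E_g|\Psi'_q(\omega,g)-\Psi(\omega)|$ tend to $0$.

Now let $\omega$ be uniform in $\Gamma\backslash\bG$ and independent of $g\sim\nu_q$. The pairs $(\omega,g)$ and $(\omega g,g^{-1})$ have the same law. By (\ref{shift}) and bounded convergence,
\[\E|\Psi(\omega)-\Psi(\omega g)|\to0\qquad\text{as }q\to\infty.\]
For large $q$ we have $U_q\leq U$. By (N2) the left side is then within $1/q$ of $\E|\Psi(\omega)-\Psi(\omega')|$, where $\omega'$ is an independent copy of $\omega$. So this last quantity is $0$. Every point of $\Gamma\backslash\bG/U$ has positive measure, and hence $\Psi$ is constant.
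\end{proof}

\section{Symmetries of a Protocol}

\subsection{A Finite-Dimensional Model}\label{smodel}

For $s\in\Sigma$ let $T^s_{y,y'}:L^2(X_{y'})\to L^2(X_y)$ be the operator on real functions with kernel $1[\chi(x,x')=s]$. The squares of the Hilbert--Schmidt norms sum to $1$ over $s$. Put
\[S^s_y=T^s_{y,y}(T^s_{y,y})^*,\qquad S'^s_y=(T^s_{y,y})^*T^s_{y,y}.\]
Fix a small $\eta\in(0,1/2)$ and put $\delta=\eta^3/100$.

\begin{lem}\label{prime}
There are a prime $p>\eta^{-2}$ and a point $y_0\neq o$ of $V$ with the following properties.
\begin{enumerate}
\item If $x,x'$ are drawn from $X_o$ in the definition of $\mathcal D_N$, the limit of the error is at most $\epsilon+\eta$.
\item For every $s$ and most $N$, the operator $T=T^s_{o,y_0}$ satisfies $\|TT^*-S^s_o\|\leq\delta$ and $\|T^*T-S'^s_{y_0}\|\leq\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
We use Lemma \ref{slice} with $\mu=\mu_N$ and with $p$ as the growing prime. Part 1 holds for all large $p$, by the case where $r=1$ and $F_{11}(x,x')$ is the probability of error given $x,x'$.

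For part 2 let $y_0=go$ with $g\sim\nu_p$. Let $t(y_1,y_2;y'_1,y'_2)$ be the limiting probability that a $2\times2$ table sampled from these slices has all entries equal to $s$. Expanding the traces gives
\begin{align*}
\lim\|TT^*-S^s_o\|_{HS}^2&=t(o,o;y_0,y_0)-2t(o,o;o,y_0)+t(o,o;o,o),\\
\lim\|T^*T-S'^s_{y_0}\|_{HS}^2&=t(o,o;y_0,y_0)-2t(o,y_0;y_0,y_0)+t(y_0,y_0;y_0,y_0).
\end{align*}
In the first line all rows lie over $o$, so by Lemma \ref{slice} the three values of $t$ converge in probability to the same number as $p\to\infty$. In the second line we first multiply all arguments by $g^{-1}$, which Lemma \ref{inv} allows. Then all columns lie over $o$, and $g^{-1}\sim\nu_p$, so the same conclusion holds. Both lines thus tend to $0$ in probability. By (N1) we have $y_0\neq o$ with probability at least $1/2$, so a suitable $y_0$ exists for large $p$.
\end{proof}

We fix this $p$ and $y_0$. For each $i$, take the limit of the $i$-th largest eigenvalue of $S^s_y$. That eigenvalue is at most $1/i$, so for $j\geq2$ the $j$-th power sum of the limits is $\lim\mathrm{tr}\,(S^s_y)^j$. This trace is the probability that a sampled cycle of length $2j$ has colour $s$. By Lemma \ref{inv} the power sums, and with them the limiting eigenvalues, do not depend on $y$.

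Over all $s$, at most $1/\eta$ limiting eigenvalues are $\eta$ or larger. So there is an interval
\[[\theta,\theta+\eta^2/4]\subseteq[\eta,2\eta]\]
that contains none of them. Let $d_s$ be the number above this interval for the colour $s$, and let $d=\sum_sd_s\leq1/\eta$. For each $y$ and most $N$, both $S^s_y$ and $S'^s_y$ have $d_s$ eigenvalues above the interval and none inside it. Let $\Pi^s_y$ and $\Pi'^s_y$ be the corresponding spectral projections.

Choose orthonormal bases of their ranges, and view them as maps $u^s_y,u'^s_y:X_y\to\R^{d_s}$. Let $\varphi$ be a continuous function on $[0,1]$ that vanishes below the interval and equals $1/t$ at points $t$ above it. With $F_x=1[\chi(x,\cdot)=s]\in L^2(X_y)$, the singular value decomposition gives versions of these maps for which
\begin{equation}\label{gram}
\langle u^s_y(x),u^s_y(\tilde x)\rangle=\langle F_x,\varphi(S'^s_y)F_{\tilde x}\rangle\qquad\text{for all }x,\tilde x.
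\end{equation}
In particular $|u^s_y(x)|^2\leq1/\eta$. The same holds for $u'^s_y$, with rows and columns exchanged.

Put $u_y=(u^s_y)_s$ and $u'_y=(u'^s_y)_s$, with values in $\R^d$. For independent $x\sim X_y$ and $x'\sim X_{y'}$, let
\[\lambda_{y,y'}=\lim\ \mathrm{law}\big(u_y(x),u'_{y'}(x'),\chi(x,x')\big).\]
This is a compactly supported probability measure on $\R^d\times\R^d\times\Sigma$ whose first two coordinates are independent. Let $M_{y,y'}$ be the block diagonal matrix whose block $s$ is
\[M^s_{y,y'}=\int 1[\text{colour}=s]\;u^s(u'^s)^T\,d\lambda_{y,y'}.\]
This block is the limit of the matrix of $\Pi^s_yT^s_{y,y'}\Pi'^s_{y'}$ in the chosen bases.

\begin{lem}\label{invertible}
The matrices $M_{y,y}$, for $y\in V$, and the matrix $M_{o,y_0}$ are invertible.
\end{lem}
\begin{proof}
The singular values of $M_{y,y}$ are at least $\sqrt\theta$. For $M_{o,y_0}$, fix $s$ and abbreviate $T^s_{o,y_0}$, $S^s_o$, $S'^s_{y_0}$, $\Pi^s_o$, $\Pi'^s_{y_0}$ to $T,S,S',\Pi,\Pi'$. The following holds for most $N$.

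Lemma \ref{prime} and $\|T\|\leq1$ give $\|TS'-ST\|\leq2\delta$. So $Y=(1-\Pi)T\Pi'$ satisfies $\|YS'-SY\|\leq2\delta$. The spectral gap gives $\|YS'\|\geq(\theta+\eta^2/4)\|Y\|$ and $\|SY\|\leq\theta\|Y\|$. Hence $\|Y\|\leq8\delta/\eta^2\leq\eta/10$. For a unit vector $v$ in the range of $\Pi'$ we get
\[\|\Pi Tv\|^2=\|Tv\|^2-\|Yv\|^2\geq\theta-\delta-\eta^2/100\geq\eta/2.\]
This bound passes to the limit.
\end{proof}

\subsection{The Symmetry Group}\label{sgroup}

Let $\mathcal O=\prod_sO(d_s)\leq O(d)$. A \emph{symmetry over} $g\in G_p$ consists of $g$ and matrices $h(y),h'(y)\in\mathcal O$, for $y\in V$, such that
\[(u,u',s)\mapsto(h(y)u,\ h'(y')u',\ s)\quad\text{maps }\lambda_{y,y'}\text{ to }\lambda_{gy,gy'}\quad\text{for all }y,y'.\]
We compose symmetries as the maps $(y,u)\mapsto(gy,h(y)u)$ and $(y,u')\mapsto(gy,h'(y)u')$. They form a group $H$ with a homomorphism $H\to G_p$. Every symmetry satisfies
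\begin{equation}\label{intertwine}
h(y)M_{y,y'}=M_{gy,gy'}h'(y').
\end{equation}

An element $\gamma\in\Gamma_p$ maps $X_y$ to $X_{\gamma y}$ and preserves colours, so it preserves the spectral projections. Thus $u_{\gamma y}(\gamma x)=h(y)u_y(x)$ for a unique $h(y)\in\mathcal O$ depending on $N$, and likewise for $u'$. The limits of these matrices form a symmetry $\iota(\gamma)$ over $\gamma$, and $\iota:\Gamma_p\to H$ is a homomorphism. The element $z$ fixes $o$, and we put
\[\zeta=\iota(z)(o)\in\mathcal O.\]

\begin{lem}\label{onto}
There is a symmetry over every $g\in G_p$.
\end{lem}
\begin{proof}
For each of the countably many pairs $(y,y')$, draw an infinite independent sample from $\lambda_{y,y'}$. The \emph{record} of these samples consists of all colours and of certain inner products. For each $y$ and $s$ it lists all inner products between $s$-blocks of first coordinates sampled at pairs $(y,\cdot)$. It does the same for second coordinates sampled at pairs $(\cdot,y)$.

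We claim that the law of the record is unchanged if each $\lambda_{y,y'}$ is replaced by $\lambda_{gy,gy'}$. The entries are bounded, so it suffices to compare mixed moments. Such a moment is the limit of the expectation of a product of colour indicators and of inner products as in (\ref{gram}), at independent points of the slices. If we replace $\varphi$ by a polynomial that is uniformly close to it, each factor changes by an arbitrarily small amount, uniformly in $N$ and in the slices. Now $\langle F_x,(S'^s_y)^jF_{\tilde x}\rangle$ is the probability that a path from $x$ to $\tilde x$ has colour $s$, where the path passes through $2j+1$ new independent points of $X_y$ that serve alternately as columns and rows. After the replacement, the moment is therefore a linear combination of probabilities covered by Lemma \ref{inv}. This proves the claim.

We can thus couple the two families of samples so that their records agree almost surely. Fix an outcome in which they agree and in which the empirical measure of every sample converges weakly to its law. Two sequences in $\R^{d_s}$ with the same inner products differ by an orthogonal map. This gives matrices $h(y),h'(y)\in\mathcal O$ that carry the first family of samples to the second. They carry empirical measures to empirical measures, and hence $\lambda_{y,y'}$ to $\lambda_{gy,gy'}$.
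\end{proof}

Let $H_0$ be the kernel of $H\to G_p$, let $H_1$ be the centralizer of $H_0$ in $H$, and let $Z=H_0\cap H_1$ be the centre of $H_0$.

\begin{lem}\label{split}
$H_0$ is a compact Lie group, and $H=H_0H_1$.
\end{lem}
\begin{proof}
$H_0$ is a closed subgroup of a product of copies of $\mathcal O$, so it is compact. The maps $h\mapsto h(y)$ and $h\mapsto h'(y)$ are continuous representations of it.

By Lemmas \ref{invertible} and \ref{onto} and by (\ref{intertwine}), the matrix $M_{go,gy_0}$ is invertible for every $g\in G_p$. The graph on $V$ with edges $\{go,gy_0\}$ is connected, because $K_p$ is a maximal subgroup and $y_0\neq o$. The matrices $M_{y,y}$ are invertible too, so (\ref{intertwine}) shows that all these representations of $H_0$ are equivalent. In particular $h\mapsto h(o)$ is injective, and it identifies $H_0$ with a closed subgroup of $O(d)$.

Let $b\in H$ lie over $g$. For $h\in H_0$ we have $(b^{-1}hb)(o)=b(o)^{-1}h(go)b(o)$. Equivalent orthogonal representations are orthogonally equivalent, so $b$ acts on $H_0$ as an element of the normalizer $\mathcal N$ of $H_0$ in $O(d)$ does.

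The image of $\mathcal N$ in the outer automorphism group $\mathrm{Out}(H_0)$ is finite. Indeed, let $\mathfrak m$ be the orthogonal complement of $\mathrm{Lie}(H_0)$ in $\mathrm{Lie}(\mathcal N)$. The group $H_0$ preserves $\mathfrak m$ and acts trivially on $\mathrm{Lie}(\mathcal N/H_0)\cong\mathfrak m$, so $\exp(\mathfrak m)$ centralizes $H_0$. The identity component of the compact Lie group $\mathcal N$ therefore acts by inner automorphisms.

We obtain a homomorphism $G_p=H/H_0\to\mathrm{Out}(H_0)$ with finite image. By Fact \ref{chev}, $G_p$ is generated by divisible subgroups, so this homomorphism is trivial. That is, $H=H_0H_1$.
\end{proof}

\subsection{An Action of the Real Group}

Write $\lambda=\lambda_{o,o}$. The group $H_0$ acts on $\R^d\times\R^d$ through $(h(o),h'(o))$ and preserves $\lambda$.

\begin{lem}\label{action}
There are a compact group $Q$, an element $\beta\in Q$, and a continuous homomorphism from $J=\Spin(n)\times Q$ to $H_0$ such that
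\begin{enumerate}
\item $(z,\beta)$ acts on the first copy of $\R^d$ as $\zeta$;
\item $(z_0,1)$ and $(1,\beta)$ act trivially in every continuous irreducible unitary representation of $J$ of dimension less than $D=2^{n/4-3}$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma \ref{split} we have $H/H_1=H_0/Z$. Composing with $\iota$ gives a homomorphism from $\Gamma_p$ to this compact Lie group. By Fact \ref{rigid} it extends to a continuous homomorphism
\[\rho:\Spin(n)\times K^p\to H_0/Z.\]
The Lie algebra of $Z$ is a direct summand of that of $H_0$, and $\Spin(n)$ is simply connected. So the restriction of $\rho$ to $\Spin(n)$ lifts to a continuous homomorphism $\alpha:\Spin(n)\to H_0$. Let $Q\leq H_0$ be the preimage of $\rho(K^p)$. For $b\in Q$ the map $g\mapsto[\alpha(g),b]$ is a homomorphism from the perfect group $\Spin(n)$ to $Z$, so it is trivial. Hence $(g,b)\mapsto\alpha(g)b$ is a homomorphism $J\to H_0$.

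For $a\in\Lambda$ write $\iota(a)=\alpha(a)\beta_ah_a$, where $\beta_a\in Q$ lies over $\rho(1,a)$ and $h_a\in H_1$ lies over $a\in K_p$. Write $z=\prod_i[a_i,b_i]$ with $a_i,b_i\in\Lambda$. Factors of different kinds commute, so
\[\iota(z)=\alpha(z)\,\beta\,\prod_i[h_{a_i},h_{b_i}],\qquad\text{where }\beta=\prod_i[\beta_{a_i},\beta_{b_i}].\]

For part 1 we show that the last product acts trivially over $o$. The elements of $H_1$ that lie over $K_p$ form a central extension of $K_p$ by $Z$, and $h\mapsto h(o)$ is a representation of this group on $\mathbb C^d$. On an irreducible constituent $\varrho$ the group $Z$ acts by scalars. So $\varrho\otimes\bar\varrho$ is a representation of $K_p$ of dimension at most $d^2<p$, and it is trivial by Lemma \ref{small}. Thus $\varrho$ takes only scalar values and is trivial on commutators.

For part 2 let $\varrho$ be an irreducible representation of $Q$ of dimension less than $D$. As before, $\varrho\otimes\bar\varrho$ factors through $Q/Z=\rho(K^p)$. It is a continuous representation of $K^p$ of dimension less than $2^{n/2-6}$, so it is trivial on $\Lambda$ by Lemma \ref{small}. Hence all $\varrho(\beta_a)$ are scalars, and $\varrho(\beta)=1$. Finally, in an irreducible representation of $\Spin(n)$ that is nontrivial on $z_0$, all coordinates of the weights lie in $\Z+\frac12$. The Weyl group can change any even number of their signs, so the dimension is at least $2^{n/2-1}$.
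\end{proof}

\section{The Lower Bound on Rational Inputs}

We first turn the protocols on rational inputs into a protocol on real inputs.

\begin{theorem}\label{transfer}
Let $n\geq18$ be even, and fix a format of size $k$. Suppose that for infinitely many $N$ some deterministic protocol in this format has error at most $\epsilon$ under $\mathcal D_N$. Then there is a randomized Borel protocol in the same format, up to a publicly chosen negation of the output, whose error is at most $\epsilon+2^{k+2-n/8}$ on every triple $A,B,C\in SO_n$ with $ABC=\pm I$.
\end{theorem}
\begin{proof}
Let $x\sim X_o$, and take the limit of the joint law of $u_o(x)$ and Alice's behaviour on $\pi(\fl x)^{-1}$. Let $f(u)$ be the conditional law of the behaviour given the vector $u$. Define $f'(u')$ in the same way from $u'_o(x')$ and Bob's behaviour. Let $w(u,u')$ be the conditional law of the colour under $\lambda$. We choose Borel versions of $f,f',w$.

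Let $O$ be an orthogonal matrix that preserves the first marginal of $\lambda$. Draw $(u,u')$ from $\lambda$, and then draw behaviours independently from $f(Ou)$, $f'(u')$ and $w(u,u')$. Let $\Acc(O)$ be the probability of output $1$. Thus
\begin{equation}\label{acc}
\Acc(O)=\sum_b\E\big[f_b(Ou)\,w_b(u,u')\,f'_b(u')\big].
\end{equation}
Here $b$ ranges over the boxes labelled $1$, and $f_b,f'_b,w_b$ are the probabilities of the three sides of $b$. For $j\in J$ we write $\Acc(j)$ for the value at the matrix by which $j$ acts on $u$.

\begin{claim}\label{c1}
$\frac12(1-\Acc(I))+\frac12\Acc(\zeta)\leq\epsilon+\eta+2^{k+1}|\Sigma|\sqrt{2\eta}$.
\end{claim}
\begin{proof}
Run the $N$-th protocol with $x,x'\sim X_o$ and the plus sign. Its probability of output $1$ is a sum of at most $2^k|\Sigma|$ terms $\langle\mathbf a_b,T^s_{o,o}\mathbf b_b\rangle$. Here $\mathbf a_b(x)$ and $\mathbf b_b(x')$ indicate that the behaviours of Alice and Bob lie in the sides of $b$, and $s$ lies in Charlie's side. The operator $T^s_{o,o}$ is within $\sqrt\theta\leq\sqrt{2\eta}$ of $\Pi^s_oT^s_{o,o}\Pi'^s_o$ in norm. So the limit of each term is within $\sqrt{2\eta}$ of
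\begin{equation}\label{main}
\E[f_b(u)u^s]^T\,M^s_{o,o}\,\E[f'_b(u')u'^s].
\end{equation}
Apply the same norm bound to continuous functions of $u_o(x)$ and $u'_o(x')$, and pass to the limit. This shows that the kernel $w(u,u')(\{s\})-(u^s)^TM^s_{o,o}u'^s$ has operator norm at most $\sqrt{2\eta}$ between the $L^2$ spaces of the marginals of $\lambda$. So the contribution of $(b,s)$ to $\Acc(I)$ is also within $\sqrt{2\eta}$ of (\ref{main}). The limiting probability of output $1$ is therefore within $2^{k+1}|\Sigma|\sqrt{2\eta}$ of $\Acc(I)$.

With the minus sign, $\mathbf a_b(x)$ becomes $\mathbf a_b(zx)$. The map $x\mapsto zx$ preserves $X_o$, and it multiplies $u_o(x)$ by a matrix whose limit is $\zeta$. So the same argument applies with $f(\zeta u)$ in place of $f(u)$, and yields $\Acc(\zeta)$. Part 1 of Lemma \ref{prime} now gives the claim.
\end{proof}

Let $J_0$ be the normal subgroup of elements of $J$ that act trivially in all irreducible representations of dimension less than $D$.

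\begin{claim}\label{c2}
If $j_1J_0=j_2J_0$, then $|\Acc(j_1)-\Acc(j_2)|\leq2^k/\sqrt D$.
\end{claim}
\begin{proof}
Since $J$ preserves $\lambda$, every $j\in J$ satisfies
\begin{equation}\label{winv}
w(ju,ju')=w(u,u')\qquad\text{for almost all }(u,u').
\end{equation}
So the operator $W_b$ with kernel $w_b$ intertwines the actions of $J$ on the complex $L^2$ spaces of the two marginals. Then $W_bW_b^*$ commutes with $J$ and has trace at most $1$. On the sum of the irreducible subrepresentations of dimension at least $D$, each of its nonzero eigenvalues has multiplicity at least $D$, and so is at most $1/D$. The function $f_b(j_1u)-f_b(j_2u)$ lies in this sum and has norm at most $1$. Hence each term of (\ref{acc}) changes by at most $1/\sqrt D$.
\end{proof}

We now describe the Borel protocol. Fix a Borel map $A\mapsto\tilde A$ from $SO_n$ to $\Spin(n)$ with $\pi(\tilde A)=A$. The group $\Spin(n)$ acts on both copies of $\R^d$ as a subgroup of $J$. The public coin provides $(u,u')$ drawn from $\lambda$, and the players draw their behaviours independently as follows:
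\[\text{Alice from }f(\tilde A^{-1}u),\qquad\text{Bob from }f'(\tilde Bu'),\qquad\text{Charlie from }w(u,\tilde C^{-1}u').\]

Fix an input with $ABC=\pm I$, and let $t=\tilde A\tilde B\tilde C$, which is central. Put $v=t\tilde A^{-1}u$ and $v'=\tilde Bu'$. The vectors $u,u'$ are independent and have invariant laws, so $(v,v')$ has the law of $(u,u')$. Alice draws from $f(t^{-1}v)$ and Bob from $f'(v')$. By (\ref{winv}), Charlie almost surely draws from
\[w(u,t^{-1}\tilde Av')=w(v,v').\]
So the output is $1$ with probability exactly $\Acc(t^{-1},1)$.

If $ABC=I$, then $t^{-1}\in\{1,z_0\}$. If $ABC=-I$, then $t^{-1}\in\{z,z_0z\}$. By Lemma \ref{action}, the element $(t^{-1},1)$ is congruent modulo $J_0$ to the identity in the first case and to $(z,\beta)$ in the second. By Claim \ref{c2}, the probability of output $1$ is within $2^k/\sqrt D=2^{k+3/2-n/8}$ of $\Acc(I)$ or of $\Acc(\zeta)$ respectively.

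Finally, let Alice first multiply $A$ by a public uniform sign, and multiply the output by the same sign. By Claim \ref{c1}, the error on every input is then at most
\[\epsilon+\eta+2^{k+1}|\Sigma|\sqrt{2\eta}+2^{k+3/2-n/8}.\]
The format was fixed before $\eta$, so we may take $\eta$ small enough to give the stated bound.
\end{proof}

\begin{corollary}\label{same}
Let $n\geq18$ be even. Consider the simultaneous, one-way, $C\leftrightarrow B\to A$ or unrestricted model. If $ABC$ on $SO_n(\Q)$ has a randomized protocol with $k$ bits, counting the output bit, and error $\epsilon$, then $ABC$ on $SO_n$ has a Borel protocol in the same model with $k$ bits and error at most $\epsilon+2^{k+2-n/8}$.
\end{corollary}
\begin{proof}
For each $N$, fix the coin so that the error under $\mathcal D_N$ is at most $\epsilon$. One of the finitely many formats occurs for infinitely many $N$, and Theorem \ref{transfer} applies.
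\end{proof}

\begin{theorem}\label{lower}
There is a constant $c_1>0$ such that for every sufficiently large even $n$ there is a finite set $S\subseteq SO_n(\Q)$ with the following property. Every randomized protocol with error at most $0.45$ for $ABC_S$ or for $aBc_S$ needs at least $c_1\sqrt n$ bits in the model $C\leftrightarrow B\to A$, and at least $c_1n^{1/3}$ bits with unrestricted interaction.
\end{theorem}
\begin{proof}
We first recall how Fact \ref{mix} bounds Borel protocols. Let $B,C\sim\sigma$ be independent, and let $A=\pm(BC)^{-1}$ with a uniform sign. Fix a deterministic Borel protocol with $k$ bits, and let $c_1$ be small.

In the model $C\leftrightarrow B\to A$, suppose that $k\leq c_1\sqrt n+1$. The transcript of Bob and Charlie partitions their inputs into at most $2^k$ rectangles. Those with a side of measure below $e^{-c_0\sqrt n}$ have total measure at most $0.01$. On every other rectangle, the law of $A$ is within $0.01$ of $\sigma$ for both signs. So Alice's views under the two signs are within total variation distance $0.03$.

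In the unrestricted model, suppose that $k\leq c_1n^{1/3}+1$. The transcript partitions the inputs into at most $2^k$ sets $L_1\times L_2\times L_3$. Each matrix is uniform under both signs, so the sets with a side of measure below $e^{-c_0n^{1/3}}$ have total probability at most $0.01$. Under both signs, every other set has probability between $0.99$ and $1.01$ times $\sigma(L_1)\sigma(L_2)\sigma(L_3)$. So the two laws of the transcript are within distance $0.02$.

In both cases the error is at least $0.48$, and the same follows for randomized Borel protocols. For large $n$ we have $0.45+2^{k+2-n/8}<0.48$. By Theorem \ref{transfer}, each of the finitely many formats in question achieves error at most $0.45$ under $\mathcal D_N$ for only finitely many $N$. Choose $N$ beyond all these values, and let $S$ be the set of matrices that occur in the support of $\mathcal D_N$. Fixing the coin of a randomized protocol gives the bounds for $ABC_S$, and those for $aBc_S$ follow.
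\end{proof}

Together with the protocol from Section \ref{known} this gives a tight bound. We write $R$ for randomized complexity with error $1/3$.

\begin{corollary}
For the finite sets $S$ of Theorem \ref{lower} and $F\in\{ABC_S,aBc_S\}$, both $R^{C\to B\to A}(F)$ and $R^{C\leftrightarrow B\to A}(F)$ are $\Theta(\sqrt n)$.
\end{corollary}

\section{Conclusion}

The one-way protocol of Klauck and Lim cannot be improved by more than a constant factor by giving the players exact rational inputs and letting them compute arbitrary functions of them. By the usual simulation, a one-pass streaming algorithm that reads exact rational $c,B,a$ in this order needs $\Omega(\sqrt n)$ bits of space. Corollary \ref{same} does not depend on Fact \ref{mix}, so any better lower bound for bounded-error Borel protocols for $ABC$ will also hold over the rationals. The arithmetic matters: for even $n$ the one-way complexity of $ABC$ is $\Theta(\sqrt n)$ on the rational rotations of $x_1^2+\dots+x_n^2$, and at most $2$ on those of $x_1^2+\dots+x_{n-1}^2+2x_n^2$.

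\section{Open Problems}

\begin{enumerate}
\item Our set $S$ comes from a compactness argument. Can its entries be taken to have $\mathrm{poly}(n)$ bits?
\item Our denominators involve many primes. Is $ABC$ equally hard on $SO_n(\Z[1/2])$?
\item Is $ABC$ hard on the rational rotations of every positive definite rational form of large even dimension whose determinant is a square?
\item Theorem \ref{transfer} produces a protocol for $ABC$, even when it starts from one for $aBc$. An analogue for $aBc$ itself would carry the bound of \cite{Wang} over to exact rational inputs.
\end{enumerate}

\end{document}
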